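\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bL}{\mathbf L}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bSig}{\boldsymbol\Sigma}\newcommand{\bGam}{\boldsymbol\Gamma}
\newcommand{\Hx}{\mathcal H_x}\newcommand{\Hu}{\mathcal H_u}

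\title{A Direct Proof of a Solvability Criterion for Indefinite Conditional Mean-Field Type Linear Quadratic Control with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon linear quadratic control of a regime-switching diffusion in which the state and the control also act through their conditional means given the Markov chain. The matrix coefficients are bounded and deterministic in each regime, and the weights may be indefinite. Guo et al.\ proved that, if a regime-dependent quadratic adjustment makes the weights satisfy the standard definiteness conditions, then the Riccati equations, an associated backward equation and the Hamiltonian system are uniquely solvable, and an explicit feedback is the unique optimal control. We give a short, self-contained proof of their full theorem under the same assumptions. Both Riccati systems are solved at once by truncating eigenvalues in one ordinary differential equation. After a multiple of the maximum condition is subtracted from the adjoint equation, that equation can be solved explicitly for every control. This gives existence and uniqueness for the Hamiltonian system together. No transformed control problem, convexity estimate, maximum principle or earlier theorem on Riccati equations is used.
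\end{abstract}

\section{Introduction}

In stochastic linear quadratic (LQ) control, a quadratic cost is minimized along a linear stochastic differential equation (SDE), and the optimal feedback is computed from a Riccati equation. Chen et al.~\cite{CLZ} discovered that the control weight need not be positive when the control acts on the diffusion. The Riccati equation may then have no global solution, so one looks for conditions on the data that guarantee one.

Regime-switching models let the coefficients depend on a finite-state Markov chain; see Zhang et al.~\cite{ZLX} for their LQ theory. In a conditional mean-field type model, the conditional means of the state and the control given the chain appear as well. Mei et al.~\cite{MWY} studied such LQ problems through an orthogonal decomposition. They showed that uniform convexity of the cost is equivalent to strongly regular solvability of the Riccati equations.

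This paper concerns the main theorem of Guo et al.~\cite[Theorem~4.1]{GWW}. Its hypothesis is a set of explicit inequalities for two auxiliary matrix families $H$ and $K$. Its conclusions are the unique solvability of two Riccati systems, a backward SDE (BSDE) and the Hamiltonian system, together with formulas for the unique optimal control and its cost. The proof in~\cite{GWW} follows the equivalent cost functional method of Yu~\cite{Yu}, which Li et al.~\cite{LLY} developed for mean-field models and Li et al.~\cite{LWZ} for switching models. It treats the definite case first. There, an optimal control is obtained from uniform convexity, continuity and coercivity of the cost. The Hamiltonian system is solved by a maximum principle and a theorem on conditional mean-field BSDEs. The Riccati systems are reduced, one after the other, to the classical existence theorem in~\cite[Chapter~6]{YZ}. Each conclusion is then carried from a transformed problem back to the original one. One could instead pass through the characterization in~\cite{MWY}, but that requires both a proof of uniform convexity and the characterization theorem itself.

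Our proof is assembled from classical ideas, whose origins are as follows. We read $(H,K)$ as a subsolution of the Riccati equation in the sense of Du~\cite{Du}, a notion that goes back to the linear matrix inequalities of Ait Rami et al.~\cite{ACMZ}. The principle that a suitable subsolution yields a solution is known from those papers. Dragan et al.~\cite{DFHM} give comparison and existence theorems for related rational matrix equations. To prove the case we need, we use the invariance argument of Nagumo~\cite{Na} and Volkmann~\cite{Vo}. That argument was applied to the Riccati equations of affine processes in~\cite{CKMT}, and the squared distance to a cone is used for comparison in~\cite{HP}. Separating a process into its mean and its deviation follows Yong~\cite{Yo} and Mei et al.~\cite{MWY}. Comparing an arbitrary solution with the decoupling ansatz comes from the four-step scheme of Ma et al.~\cite{MPY}. The completion of squares is the usual one and also appears in~\cite{GWW,MWY}.

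The theorem is due to~\cite{GWW}. Our contribution is a simpler proof, which rests on three points.
\begin{itemize}
\item Each coefficient and its mean-field counterpart are treated as one operator. The two Riccati systems become one equation, and each calculation is made once.
\item That equation is solved directly from $(H,K)$, by one truncation and two scalar differential inequalities. We need no successive linearization, no theory of Lyapunov equations and no comparison theorem.
\item A modified adjoint equation has an explicit solution for \emph{every} control. The Hamiltonian system is therefore equivalent to the feedback law, and no variational argument is required.
\end{itemize}
In particular, the definite case, the convexity analysis and the transformed problem are no longer steps of the proof. Beyond elementary analysis and It\^o calculus, we quote only the martingale representation theorem for a finite Markov chain.

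Section~\ref{sec:form} sets up the problem and the operator notation. Section~\ref{sec:indef} states the hypothesis and derives the theorem from three lemmas, and Section~\ref{sec:conc} concludes. The two longer proofs are given in the appendices.

\section{Problem Formulation}\label{sec:form}

We keep the setting of~\cite{GWW}. The symmetric $n\times n$ matrices form the space $\mathbb S^n$, and $|x|_U^2=x^\top Ux$. The horizon $T>0$ is fixed. There are three independent sources of randomness: a standard Brownian motion $(W^1,\dots,W^N)$, a square-integrable random vector $\xi\in\mathbb R^n$, and a Markov chain $\theta$ on $\mathbb D=\{1,\dots,d\}$ with generator $(\lambda^{\ell j})$ and initial state $\ell_0=\theta_0$. The filtrations $\mathbb F$ of $(\xi,W,\theta)$ and $\mathbb F^\theta$ of $\theta$ are augmented in the usual way. \emph{A repeated index $i$ is summed from $1$ to $N$.}

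For $\ell\ne j$, let $M^{\ell j}_t$ be the number of jumps of $\theta$ from $\ell$ to $j$ up to time $t$, minus its compensator $\langle M^{\ell j}\rangle_t=\lambda^{\ell j}\int_0^t\mathbb I_{\{\theta_s=\ell\}}\dd s$. These are square-integrable martingales in both filtrations, and no two of them jump together. We abbreviate $k\bullet\dd M=\sum_{\ell\ne j}k^{\ell j}\dd M^{\ell j}$. For a filtration $\mathbb G$, we use three spaces, identifying elements at distance zero:
\begin{itemize}
\item $\mathcal S^2_{\mathbb G}$, the adapted c\`adl\`ag processes with $\E\sup_{t\le T}|v_t|^2<\infty$;
\item $\mathcal L^2_{\mathbb G}$, the progressive processes with $\E\int_0^T|v_t|^2\dd t<\infty$;
\item $\mathcal M^2_{\mathbb G}$, the predictable families $(k^{\ell j})_{\ell\ne j}$ with $\sum_{\ell\ne j}\E\int_0^T|k^{\ell j}|^2\dd\langle M^{\ell j}\rangle<\infty$.
\end{itemize}
The martingale representation theorem \cite[Chapter~III]{Br} says that every square-integrable $\mathbb F^\theta$-martingale $Y$ equals $Y_0+\int_0^\cdot k\bullet\dd M$ for a unique $k\in\mathcal M^2_{\mathbb F^\theta}$.

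Write $\bar v_t=\E[v_t\mid\mathcal F_t^\theta]$, always taking a progressive version. A control $u\in\mathcal U=\mathcal L^2_{\mathbb F}$ takes values in $\mathbb R^m$. Its state and its cost are defined by
\begin{equation}\label{state0}
\begin{aligned}
\dd X={}&(AX+\widehat A\bar X+Bu+\widehat B\bar u+\alpha)\,\dd t\\
&+(C^iX+\widehat C^i\bar X+D^iu+\widehat D^i\bar u+\beta^i)\,\dd W^i,\qquad X_0=\xi,
\end{aligned}
\end{equation}
\begin{equation}\label{cost0}
\begin{aligned}
J(u)=\frac12\E\Bigl\{\int_0^T\bigl[&|X|_Q^2+2X^\top Su+|u|_R^2+2q^\top X+2r^\top u\\
&+|\bar X|_{\widehat Q}^2+2\bar X^\top\widehat S\bar u+|\bar u|_{\widehat R}^2+2\widehat q^\top\bar X+2\widehat r^\top\bar u\bigr]\dd t\\
&+|X_T|_G^2+2g^\top X_T+|\bar X_T|_{\widehat G}^2+2\widehat g^\top\bar X_T\Bigr\}.
\end{aligned}
\end{equation}
In stochastic formulas, matrices without an argument are evaluated at $(\theta_t,t)$, and $G,\widehat G$ at $\theta_T$. The standing assumptions are the following.
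\begin{itemize}
\item[\textbf{(A1)}] The matrices in \eqref{state0} are bounded Borel functions of $(\ell,t)\in\mathbb D\times[0,T]$, and $\alpha,\beta^i\in\mathcal L^2_{\mathbb F^\theta}$.
\item[\textbf{(A2)}] The matrices $Q,\widehat Q,S,\widehat S,R,\widehat R$ are bounded Borel functions of $(\ell,t)$, with $Q,\widehat Q,R,\widehat R$ symmetric, and $G_\ell,\widehat G_\ell\in\mathbb S^n$. Also $q,\widehat q,r,\widehat r\in\mathcal L^2_{\mathbb F^\theta}$ and $g,\widehat g\in L^2(\mathcal F_T^\theta)$.
\end{itemize}

\noindent\textbf{Problem CMF.} Minimize $J(u)$ over $u\in\mathcal U$.

\medskip
We now absorb the mean-field terms into the notation. For each coefficient $\eta$ with a hatted counterpart, put $\widetilde\eta=\eta+\widehat\eta$. A bold letter denotes a \emph{pair} of matrices, such as $\bA=(A,\widetilde A)$, $\bC^i=(C^i,\widetilde C^i)$ or $\bG=(G,\widetilde G)$. Sums, products, transposes, inverses and inequalities of pairs are componentwise, and a single matrix $U$ stands for $(U,U)$.

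A pair $\bU=(U,\widetilde U)$ of bounded $\mathcal F_t^\theta$-measurable matrices acts on a random vector $v\in L^2(\mathcal F_t)$ by
\[
\bU v=U(v-\bar v)+\widetilde U\bar v .
\]
For instance, $\bA X=AX+\widehat A\bar X$. Set $\ip v{v'}=\E[v^\top v']$ and $\|v\|^2=\ip vv$. The first summand of $\bU v$ has conditional mean zero, and the second is $\mathcal F_t^\theta$-measurable. Vectors of these two kinds are orthogonal. Hence
\begin{equation}\label{rules}
\bU(\bV v)=(\bU\bV)v,\qquad \ip{\bU v}{v'}=\ip v{\bU^\top v'},\qquad \|\bU v\|\le c\|v\|,
\end{equation}
where $c$ is a bound for $U$ and $\widetilde U$. Likewise $\ip v{\bU v}>0$ if $\bU$ is positive definite and $v\ne0$. We may thus compute with pairs as with ordinary matrices, and \eqref{state0}--\eqref{cost0} become
\begin{equation}\label{state}
\dd X=b\,\dd t+\sigma^i\dd W^i,\quad X_0=\xi,\qquad b=\bA X+\bB u+\alpha,\quad \sigma^i=\bC^iX+\bD^iu+\beta^i,
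\end{equation}
\begin{equation}\label{cost}
2J(u)=\int_0^T\bigl[\ip X{\bQ X+2\bS u+2\widetilde q}+\ip u{\bR u+2\widetilde r}\bigr]\dd t+\ip{X_T}{\bG X_T+2\widetilde g}.
\end{equation}
By the bound in \eqref{rules}, the usual Picard iteration gives a unique solution $X\in\mathcal S^2_{\mathbb F}$ of \eqref{state}, and $X$ is continuous. The same holds for any linear SDE of this form with bounded pairs as coefficients and free terms in $\mathcal L^2_{\mathbb F}$.

We also need the dynamics of $\bar X$. Since $\theta$ is independent of $(\xi,W)$, conditioning an $\mathcal F_t$-measurable vector on $\mathcal F_t^\theta$ is the same as conditioning it on $\mathcal F_T^\theta$. For the same reason, $W$ is a Brownian motion in the filtration $(\mathcal F_t\vee\mathcal F_T^\theta)_t$, so the It\^o integrals in \eqref{state} have mean zero given $\mathcal F_T^\theta$. Conditioning \eqref{state} on $\mathcal F_T^\theta$ therefore gives
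\begin{equation}\label{mean}
\bar X_0=\E\xi,\qquad \dd\bar X=\bar b\,\dd t,\qquad \dd(X-\bar X)=(b-\bar b)\,\dd t+\sigma^i\dd W^i .
\end{equation}

\section{Indefinite Coefficients Case}\label{sec:indef}

The \emph{Hamiltonian system} of Problem CMF consists of the state equation \eqref{state} and
\begin{equation}\label{ham}
\dd p=-\Hx\,\dd t+\zeta^i\dd W^i+k\bullet\dd M,\qquad p_T=\bG X_T+\widetilde g,\qquad \Hu=0,
\end{equation}
where
\[
\Hx=\bA^\top p+\bC^{i\top}\zeta^i+\bQ X+\bS u+\widetilde q,\qquad
\Hu=\bB^\top p+\bD^{i\top}\zeta^i+\bS^\top X+\bR u+\widetilde r .
\]
Its unknown is $(X,u,p,\zeta,k)\in\mathcal S^2_{\mathbb F}\times\mathcal U\times\mathcal S^2_{\mathbb F}\times(\mathcal L^2_{\mathbb F})^N\times\mathcal M^2_{\mathbb F}$. The equality $\Hu=0$ is the maximum condition.

Let $\mathbb V=(\mathbb S^n\times\mathbb S^n)^d$ be the space of families $\bP=(\bP_\ell)_{\ell\in\mathbb D}$ of pairs $\bP_\ell=(\Phi_\ell,\Pi_\ell)$, and put $(\Lambda\bP)_\ell=\sum_j\lambda^{\ell j}\bP_j$. In each regime and at each time, define
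\begin{equation}\label{blocks}
\begin{aligned}
\bGam(\bP)&=\bQ+\bA^\top\bP+\bP\bA+\bC^{i\top}\Phi\bC^i+\Lambda\bP,&
\bL(\bP)&=\bS+\bP\bB+\bC^{i\top}\Phi\bD^i,\\
\bF(\bP)&=\bGam(\bP)-\bL(\bP)\bSig(\bP)^{-1}\bL(\bP)^\top,&
\bSig(\bP)&=\bR+\bD^{i\top}\Phi\bD^i .
\end{aligned}
\end{equation}
Only the first component $\Phi$ of $\bP$ enters the diffusion terms. The two Riccati systems of~\cite{GWW}, for $\Phi$ and for $\Pi$, are the two components of
\begin{equation}\label{ric}
\dot\bP+\bF(\bP)=0,\qquad \bP(T)=\bG .
\end{equation}
By a solution we mean an absolutely continuous $\bP\colon[0,T]\to\mathbb V$ with this terminal value such that, for almost every $t$, the pair $\bSig(\bP)$ is invertible and the equation holds. No sign condition is part of the definition.

The hypothesis of the theorem says that \eqref{ric} has a subsolution.
\begin{itemize}
\item[\textbf{(H)}] There are $\delta>0$ and a Lipschitz function $\bH=(H,K)\colon[0,T]\to\mathbb V$ such that
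\[
\bSig(\bH)\ge\delta I\ \text{ for all }t,\qquad \dot\bH+\bF(\bH)\ge0\ \text{ for a.e. }t,\qquad \bH(T)\le\bG .
\]
\end{itemize}
This is the hypothesis of \cite[Theorem~4.1]{GWW}. Indeed, the transformed weights of that paper are, by definition,
\[
\bQ^{HK}=\dot\bH+\bGam(\bH),\quad \bS^{HK}=\bL(\bH),\quad \bR^{HK}=\bSig(\bH),\quad \bG^{HK}=\bG-\bH(T).
\]
Its condition (PD) for these weights reads $\bR^{HK}\ge\delta I$, $\bQ^{HK}-\bS^{HK}(\bR^{HK})^{-1}(\bS^{HK})^\top\ge0$ and $\bG^{HK}\ge0$.

Assumptions (A1), (A2) and (H) are in force from now on.

\begin{Lemma}\label{lem:ric}
Equation \eqref{ric} has a unique solution $\bP=(\Phi,\Pi)$, and $\Phi$ is the only solution of its first component. Moreover, $\bP\ge\bH$ and $\bSig(\bP)\ge\delta I$ on $[0,T]$.
\end{Lemma}
\begin{proof}
The argument occupies Appendix~\ref{app:ric}.
\end{proof}

For this solution, write $\bL=\bL(\bP)=(L,\widetilde L)$ and $\bSig=\bSig(\bP)=(\Sigma,\widetilde\Sigma)$. The pairs $\bP$, $\dot\bP$, $\bL$, $\bSig$ and $\bSig^{-1}$ are bounded. The inhomogeneous terms of the problem lead to the BSDE
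\begin{equation}\label{phi}
\dd\varphi=-\psi\,\dd t+\rho\bullet\dd M,\qquad \varphi_T=\widetilde g,
\end{equation}
where
\[
\psi=\bA^\top\varphi+\bC^{i\top}\Phi\beta^i+\bP\alpha+\widetilde q-\bL\bSig^{-1}\hbar,\qquad
\hbar=\bB^\top\varphi+\bD^{i\top}\Phi\beta^i+\widetilde r .
\]
All vectors here are $\mathbb F^\theta$-adapted, so each pair acts through its second component. Thus \eqref{phi} is the linear BSDE of~\cite{GWW}.

\begin{Lemma}\label{lem:phi}
Equation \eqref{phi} has a unique solution $(\varphi,\rho)\in\mathcal S^2_{\mathbb F^\theta}\times\mathcal M^2_{\mathbb F^\theta}$.
\end{Lemma}
\begin{proof}
We have $\psi=\Theta\varphi+h$, where $\Theta=\widetilde A^\top-\widetilde L\widetilde\Sigma^{-1}\widetilde B^\top$ is bounded and $h\in\mathcal L^2_{\mathbb F^\theta}$ is given. Solve $\dot\Psi=\Psi\Theta$, $\Psi_0=I$ path by path. Then $\Psi$ and $\Psi^{-1}$ are bounded, continuous and $\mathbb F^\theta$-adapted. By the product rule, \eqref{phi} is equivalent to
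\[
\Psi_t\varphi_t+\int_0^t\Psi h\,\dd s=Y_t=Y_0+\int_0^t\Psi\rho\bullet\dd M,\qquad
Y_t:=\E\Bigl[\Psi_T\widetilde g+\int_0^T\Psi h\,\dd s\Bigm|\mathcal F_t^\theta\Bigr].
\]
The first equality determines $\varphi$, which lies in $\mathcal S^2_{\mathbb F^\theta}$ by Doob's inequality. The second determines $\rho$ by martingale representation.
\end{proof}

The next lemma holds for every control, optimal or not. In it, the adjoint equation is modified by a multiple of $\Hu$.

\begin{Lemma}\label{lem:key}
Let $u\in\mathcal U$ have state $X$, and put $w=\bSig u+\bL^\top X+\hbar$.

\noindent\emph{(i)} The BSDE
\begin{equation}\label{mod}
\dd p=-\bigl(\Hx-\bL\bSig^{-1}\Hu\bigr)\dd t+\zeta^i\dd W^i+k\bullet\dd M,\qquad p_T=\bG X_T+\widetilde g,
\end{equation}
has exactly one solution in $\mathcal S^2_{\mathbb F}\times(\mathcal L^2_{\mathbb F})^N\times\mathcal M^2_{\mathbb F}$, namely
\begin{equation}\label{ansatz}
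p=\bP X+\varphi,\qquad \zeta^i=\Phi(\bC^iX+\bD^iu+\beta^i),\qquad k^{\ell j}=(\bP_j-\bP_\ell)X+\rho^{\ell j}.
\end{equation}
For this solution, $\Hu=w$.

\noindent\emph{(ii)} The cost is $J(u)=\mathscr V+\frac12\int_0^T\ip w{\bSig^{-1}w}\,\dd t$, where
\begin{equation}\label{value}
\begin{aligned}
\mathscr V=\frac12\E\Bigl\{&\int_0^T\Bigl[\sum_{i=1}^N|\beta^i|^2_\Phi-|\hbar|^2_{\widetilde\Sigma^{-1}}+2\alpha^\top\varphi\Bigr]\dd t\\
&+|\xi-\E\xi|^2_{\Phi_{\ell_0}(0)}+|\E\xi|^2_{\Pi_{\ell_0}(0)}+2(\E\xi)^\top\varphi_0\Bigr\}.
\end{aligned}
\end{equation}
\end{Lemma}
\begin{proof}
Both parts are verified in Appendix~\ref{app:key}.
\end{proof}

The three lemmas give the theorem of Guo et al.

\begin{Theorem}[{\cite[Theorem~4.1]{GWW}}]\label{thm}
Assume \emph{(A1)}, \emph{(A2)} and \emph{(H)}.
\begin{enumerate}
\item[\emph{(a)}] The Riccati equations \eqref{ric} and the BSDE \eqref{phi} have unique solutions $\Phi$, $\Pi$ and $(\varphi,\rho)$. In every regime and at every time, $\Sigma\ge\delta I$ and $\widetilde\Sigma\ge\delta I$.
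\item[\emph{(b)}] The closed-loop equation, obtained from \eqref{state0} by inserting
\begin{equation}\label{feedback}
u=-\Sigma^{-1}L^\top(X-\bar X)-\widetilde\Sigma^{-1}(\widetilde L^\top\bar X+\hbar),
\end{equation}
has a unique solution $X^*\in\mathcal S^2_{\mathbb F}$. With the resulting control $u^*$, it forms the unique optimal pair of Problem CMF. The optimal cost is \eqref{value}.
\item[\emph{(c)}] The Hamiltonian system \eqref{state}, \eqref{ham} has a unique solution. It is $(X^*,u^*,p,\zeta,k)$, with $(p,\zeta,k)$ given by \eqref{ansatz} at $(X,u)=(X^*,u^*)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Part (a) is Lemmas~\ref{lem:ric} and~\ref{lem:phi}.

Relation \eqref{feedback} reads $u=-\bSig^{-1}(\bL^\top X+\hbar)$, that is, $w=0$. The closed-loop equation is linear, with bounded pairs as coefficients and free terms in $\mathcal L^2_{\mathbb F}$, so it has a unique solution $X^*$. Thus $u^*$ is admissible, and it is the only control with $w=0$. Since $\bSig^{-1}$ is positive definite, Lemma~\ref{lem:key}(ii) gives (b).

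Under the constraint $\Hu=0$, the BSDEs in \eqref{ham} and \eqref{mod} are the same. The Hamiltonian system is therefore equivalent to \eqref{state}, \eqref{mod} and $\Hu=0$. By Lemma~\ref{lem:key}(i), these are equivalent to \eqref{state}, \eqref{ansatz} and $w=0$. This proves (c).
\end{proof}

\begin{Remark}
If the original weights satisfy the standard definiteness conditions, then \emph{(H)} holds with $\bH=0$. The result for the definite case, \cite[Theorem~3.1]{GWW}, is thus a special case of Theorem~\ref{thm}. In that case Lemma~\ref{lem:ric} also gives $\Phi,\Pi\ge0$.
\end{Remark}

\section{Concluding remarks}\label{sec:conc}

We have proved the solvability criterion of~\cite{GWW} while working only with the original problem. The matrices $H$ and $K$ serve once, as a lower barrier for a deterministic equation. The stochastic part of the proof uses nothing about them except the resulting Riccati solution and the bound $\bSig\ge\delta I$. The barrier argument relies on the matrix coefficients being deterministic in each regime. For general random coefficients the Riccati equation is itself a BSDE, and that case is not treated here.

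\appendix

\section{Proof of Lemma~\ref{lem:ric}}\label{app:ric}

\begin{proof}
An element $\bZ\in\mathbb V$ consists of $2d$ symmetric matrices $\bZ_a$, indexed by $a=(\ell,\nu)\in\mathbb D\times\{1,2\}$. Put $\tr\bZ=\sum_a\tr\bZ_a$ and $|\bZ|^2=\tr(\bZ^2)$. We look for $\bP=\bH+\bZ$ with $\bZ\ge0$. For such $\bZ$,
\begin{equation}\label{siglow}
\bSig(\bH+\bZ)\ge\bSig(\bH)\ge\delta I .
\end{equation}
Hence $f(t,\bZ)=\dot\bH+\bF(\bH+\bZ)$ is defined for $\bZ\ge0$ and measurable in $t$. On bounded subsets of this cone it is bounded and Lipschitz in $\bZ$, uniformly in $t$. Null sets of times are ignored throughout.

\medskip
\textit{Step 1: Two bounds on $f$.} There is a constant $c\ge0$ such that, for all $\bZ\ge0$, all $a$ and all $x\in\mathbb R^n$,
\begin{gather}
\tr f(t,\bZ)\le c(1+\tr\bZ),\label{up}\\
\bZ_ax=0\quad\Longrightarrow\quad x^\top f_a(t,\bZ)x\ge0.\label{low}
\end{gather}
Bound \eqref{up} holds because $\bF\le\bGam$ by \eqref{siglow}, the map $\bGam$ is affine with bounded coefficients, $\bH$ and $\dot\bH$ are bounded, and $|\bZ|\le\tr\bZ$. For \eqref{low}, note that whenever $\bSig$ is positive definite,
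\[
x^\top\bF_ax=\min_{y\in\mathbb R^m}\bigl\{x^\top\bGam_ax+2x^\top\bL_ay+y^\top\bSig_ay\bigr\}.
\]
By \eqref{blocks}, changing the argument from $\bH$ to $\bH+\bZ$ adds to the expression in braces
\[
2(\bZ_ax)^\top(\bA_ax+\bB_ay)+\sum_{i=1}^N|\bC^i_ax+\bD^i_ay|^2_{\bZ_{(\ell,1)}}+\sum_{j\in\mathbb D}\lambda^{\ell j}|x|^2_{\bZ_{(j,\nu)}} .
\]
If $\bZ_ax=0$, the first term and the term $j=\ell$ vanish. All other terms are nonnegative, for every $y$. Hence $x^\top f_a(t,\bZ)x\ge x^\top f_a(t,0)x\ge0$ by (H).

\medskip
\textit{Step 2: Existence.} Put $\kappa=\bigl(1+\tr(\bG-\bH(T))\bigr)e^{cT}$. Let $\pi(\bZ)$ be obtained by replacing each eigenvalue $\mu$ of each $\bZ_a$ by $\min\{\max\{\mu,0\},\kappa\}$. This is the nearest-point projection onto the compact convex set $\{0\le\bZ\le\kappa I\}$, so it is $1$-Lipschitz. The equation
\[
-\dot\bZ=f(t,\pi(\bZ)),\qquad \bZ(T)=\bG-\bH(T)\ge0,
\]
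has a bounded, globally Lipschitz right-hand side. It therefore has an absolutely continuous solution on $[0,T]$. We show that the truncation is never active.

Let $\bZ^-\ge0$ be the negative part of $\bZ$. The function $|\bZ^-|^2$ is the squared distance to the closed convex cone $\{\bZ\ge0\}$, so it is $C^1$ with gradient $-2\bZ^-$. Each $\bZ_a^-$ is a nonnegative combination of matrices $xx^\top$, where $x$ is an eigenvector of $\bZ_a$ with negative eigenvalue. For these vectors $\pi(\bZ)_ax=0$, and \eqref{low} gives
\[
\frac{\dd}{\dd t}|\bZ^-|^2=2\tr\bigl(\bZ^-f(t,\pi(\bZ))\bigr)\ge0 .
\]
As $|\bZ^-|^2$ vanishes at $T$, it vanishes on $[0,T]$. Thus $\bZ\ge\pi(\bZ)\ge0$, and \eqref{up} gives
\[
-\frac{\dd}{\dd t}(1+\tr\bZ)\le c(1+\tr\bZ).
\]
It follows that $\tr\bZ\le\kappa$, so $\pi(\bZ)=\bZ$. Hence $\bP=\bH+\bZ$ solves \eqref{ric} and $\bP\ge\bH$. By \eqref{siglow}, $\bSig(\bP)\ge\delta I$.

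\medskip
\textit{Step 3: Uniqueness.} For some $\varepsilon>0$ and all $t$, we have $\bSig(\cdot)\ge\frac\delta2I$ on the ball of radius $\varepsilon$ about $\bP(t)$. On these balls $\bF$ is Lipschitz, uniformly in $t$. Let $\bP'$ be any solution, and let $\tau$ be the least time such that $\bP'=\bP$ on $[\tau,T]$. If $\tau>0$, continuity keeps $\bP'$ in these balls on some interval $[\tau',\tau]$ with $\tau'<\tau$. Gronwall's inequality then gives $\bP'=\bP$ there, a contradiction. The first component of \eqref{ric} involves only $\Phi$, and the same argument applies to it alone.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
Each stochastic integral whose expectation is taken below integrates the left limits of a process in $\mathcal S^2_{\mathbb F}$ against a square-integrable martingale. It has mean zero by the Burkholder--Davis--Gundy inequality. We use \eqref{ric} in the form $\dot\bP+\bGam=\bL\bSig^{-1}\bL^\top$, where $\bGam=\bGam(\bP)$.

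\medskip
\textit{Step 1: The triple \eqref{ansatz} solves \eqref{mod}.} By the definition of $M^{\ell j}$, the finite-variation process $\bP_{\theta_t}(t)$ satisfies
\[
\dd\bP=(\dot\bP+\Lambda\bP)\,\dd t+\sum_{\ell\ne j}(\bP_j-\bP_\ell)\,\dd M^{\ell j}.
\]
The processes $X$ and $\bar X$ are continuous. The product rule for $\bP X=\Phi(X-\bar X)+\Pi\bar X$, together with \eqref{mean}, gives
\begin{equation}\label{ito}
\dd(\bP X)=\bigl[(\dot\bP+\Lambda\bP)X+\bP b\bigr]\dd t+\Phi\sigma^i\dd W^i+\sum_{\ell\ne j}(\bP_j-\bP_\ell)X\,\dd M^{\ell j}.
\end{equation}
So $p=\bP X+\varphi$ has the martingale integrands listed in \eqref{ansatz}. The triple lies in the stated spaces, and $p_T=\bG X_T+\widetilde g$. For this triple,
\[
\Hu=\bB^\top(\bP X+\varphi)+\bD^{i\top}\Phi(\bC^iX+\bD^iu+\beta^i)+\bS^\top X+\bR u+\widetilde r=\bL^\top X+\bSig u+\hbar=w .
\]
The drift of $p$ plus $\Hx$ equals
\begin{align*}
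&(\dot\bP+\Lambda\bP)X+\bP(\bA X+\bB u+\alpha)-\psi\\
&\qquad+\bA^\top(\bP X+\varphi)+\bC^{i\top}\Phi(\bC^iX+\bD^iu+\beta^i)+\bQ X+\bS u+\widetilde q\\
&=(\dot\bP+\bGam)X+\bL u+\bL\bSig^{-1}\hbar=\bL\bSig^{-1}w .
\end{align*}
Since $w=\Hu$, equation \eqref{mod} holds.

\medskip
\textit{Step 2: Equation \eqref{mod} has no other solution.} Here $(X,u)$ is fixed. By \eqref{rules}, the difference $(y,z,\eta)$ of two solutions satisfies
\[
\dd y=-h\,\dd t+z^i\dd W^i+\eta\bullet\dd M,\qquad y_T=0,\qquad \|h_t\|\le c(\|y_t\|+\|z_t\|)
\]
for some process $h$ and some constant $c$. It\^o's formula for $|y|^2$ gives
\begin{align*}
\|y_t\|^2+\int_t^T\|z\|^2\dd s+\sum_{\ell\ne j}\E\int_t^T|\eta^{\ell j}|^2\dd\langle M^{\ell j}\rangle
&=2\int_t^T\ip yh\,\dd s\\
&\le\int_t^T\Bigl[(2c+2c^2)\|y\|^2+\frac12\|z\|^2\Bigr]\dd s .
\end{align*}
Gronwall's inequality yields $y=0$, and then $z=0$ and $\eta=0$. This completes (i).

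\medskip
\textit{Step 3: The cost.} By \eqref{state}, \eqref{phi}, \eqref{ito} and the product rule,
\[
\frac{\dd}{\dd t}\ip X{\bP X+2\varphi}=\ip X{(\dot\bP+\Lambda\bP)X-2\psi}+2\ip b{\bP X+\varphi}+\ip{\sigma^i}{\Phi\sigma^i}.
\]
Add the integrand of \eqref{cost} and insert the definitions of $b$, $\sigma^i$ and $\psi$. The sum is
\[
\ip X{(\dot\bP+\bGam)X}+2\ip X{\bL u}+\ip u{\bSig u}+2\ip u\hbar+2\ip X{\bL\bSig^{-1}\hbar}+2\ip\alpha\varphi+\ip{\beta^i}{\Phi\beta^i}.
\]
Its first five terms equal $\ip w{\bSig^{-1}w}-\ip\hbar{\bSig^{-1}\hbar}$. At time $T$, the quantity $\ip X{\bP X+2\varphi}$ is the terminal term of \eqref{cost}. Integration over $[0,T]$ therefore gives
\[
2J(u)=\ip\xi{\bP_{\ell_0}(0)\xi+2\varphi_0}+\int_0^T\bigl[\ip w{\bSig^{-1}w}-\ip\hbar{\bSig^{-1}\hbar}+2\ip\alpha\varphi+\ip{\beta^i}{\Phi\beta^i}\bigr]\dd t .
\]
Since $\bar\xi=\E\xi$, and since $\varphi$ and $\hbar$ are $\mathbb F^\theta$-adapted, this is (ii).
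\end{proof}

\end{document}
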